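\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Midpoint Proof of Convergence for Maximin Learning of
Individualized Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Maximin learning of individualized treatment effects (ITE) guards
against the worst outcome in an uncertainty set. In the DRIFT method of Lu,
Fei, Wang and Liu, this set is estimated from latent factors, and the analysis
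of the method rests on controlling the error of the set. We give a short,
self-contained proof of their convergence theorem that needs no such control.
If the population and empirical solutions were far apart, their midpoint would
be feasible for both problems and would beat one of the two solutions. With $N$
subjects and $J$ items, this argument bounds the estimation error by
$\OP\{(1/N+1/J)^{1/4}\}$, uniformly in the radius of the uncertainty set. The
original bound follows with constant one, and the assumption that the
factor-wise effects are linearly independent can be dropped.
\end{abstract}

\section{Introduction}

\subsection{Background}

A psychiatric treatment can help in one symptom domain and harm in another, so
an ITE fitted to a single score may mislead. \citet{lu2026} address this with
DRIFT. The method extracts latent factors from $J$ item responses on $N$
subjects. It then considers all linear summaries of the factors whose excess
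loss for a global evaluation outcome (GEO) is at most $\delta$, and returns the
ITE with the best worst-case reward over this on-target set.

Their main result (their Theorem~2) states that, for a given $\delta>0$ and with
probability tending to one, the coefficient vector of the estimated ITE obeys
\begin{equation}\label{eq:source}
\|\wh\beta_\delta-\beta^*_\delta\|\lesssim
\sqrt{\wt E}\,\max\Big\{\sqrt{\wt E},\frac1{\sqrt\delta}\Big\},
\qquad
\wt E=\Big(\frac{N+J}{NJ}\Big)^{1/4}+\frac1{\sqrt N}.
\end{equation}
The difficulty is that both the objective and the feasible set are estimated,
in coordinates that are identified only up to an affine map.

\subsection{Related Literature}

\citet{mb2015} showed that a maximin effect is the point of a convex set nearest
to the origin, and \citet{wbg2023} extended this to nonlinear models. The
analysis of DRIFT by \citet{lu2026} must also deal with an estimated set. It
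first recovers the factors, the loadings and the regression coefficients up to
invertible matrices. It then controls the error of the on-target set and, using
nonsingularity of an effect matrix $\Xi$, the error of the optimal weights. We
know of no other proof of \eqref{eq:source}. Our account of that route follows
their main text, as their supplementary proofs were not available to us.

Several of our ingredients are old. The factor estimator is due to
\citet{clz2019}. The sharp error bound for its fitted matrix, which we reprove
in a few lines by the usual spectral-norm argument, appears in \citet{clz2020}
and \citet{cl2022}. Aligning estimated factors by a data-dependent matrix is
standard in factor-augmented regression \citep{bn2006}. Midpoint arguments over
uniformly convex sets are classical \citep{polyak1966}, and the closest use we
know is the work of \citet{br2009} on the continuity of intersections of moving
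convex sets. See \citet{penot2005} for the dependence of a projection on its
target set.

\subsection{Our Contribution}

{\bf A direct comparison of the two solutions:} The constraint function is
strongly convex. Hence the midpoint of two distant solutions has enough slack to
be feasible for both problems, and the parallelogram law gives a contradiction
(Lemma~\ref{lem:mid}). This takes the place of the analysis of the estimated set
and of the optimal weights. It uses no distance between sets, no strictly
feasible point, no Lagrange multiplier and no inverse of $\Xi$.

{\bf One explicit alignment:} Multiplying the fitted matrix by the left inverse
of the true loadings puts the estimated factors into the true coordinates
(Lemma~\ref{lem:align}). We need neither consistency of the estimated loadings
nor perturbation theory for singular vectors.

{\bf A stronger conclusion:} The error is $\OP(\wt E)$ uniformly in
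$\delta\ge0$, and $\Xi$ may be singular (Theorem~\ref{thm:main}). The gain in
rate comes from the known sharp bound for the fitted matrix. The uniformity and
the weaker hypothesis come from the midpoint argument.

\subsection{Outline of the Paper}

Sections~\ref{sec:frame} and~\ref{sec:est} recall the target and the estimator.
Section~\ref{sec:theory} states the assumptions and results, and
Section~\ref{sec:disc} comments on their scope. All proofs are in the appended
Supplementary Material. They use no result of \citet{lu2026}.

\section{Conceptual Framework}\label{sec:frame}

\subsection{Problem formulation}

Each subject has covariates $X\in\R^p$, a treatment $A\in\{0,1\}$, potential
latent factors $Z^{(0)},Z^{(1)}\in\R^K$, items $Y_1,\dots,Y_J$ and a GEO $O$.
The treatment is independent of $(X,Z^{(0)},Z^{(1)})$, with $0<\PP(A=1)<1$. The
realized factor is $Z=Z^{(A)}$, and
\[
Z^{(a)}=\Lambda^{(a)}X+\epsilon^{(a)},\qquad
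B:=(\Lambda^{(1)}-\Lambda^{(0)})^\top\in\R^{p\times K},
\]
where $\epsilon^{(a)}$ has mean zero and is independent of $X$. Put
$\Sigma=\EE[XX^\top]$ and $\Xi=B^\top\Sigma B$.

Item $j$ has a loading $\alpha_j\in\R^K$, an intercept $\zeta_j$ and a loss
$\ell_j(y,u)$. Primes on losses denote derivatives in $u$. The items are
independent given $Z$, and the model is correctly specified:
\begin{equation}\label{eq:score}
\EE\big[\ell_j'(Y_j,\alpha_j^\top Z-\zeta_j)\mid Z\big]=0 .
\end{equation}
For the squared and logistic losses, \eqref{eq:score} is exactly the mean model
of \citet{lu2026}. For a likelihood loss, such as one for ordinal items, it is
the score identity. Let $W\in\R^{J\times K}$ have rows $\alpha_j^\top$, and let
$\boldsymbol\zeta=(\zeta_1,\dots,\zeta_J)^\top$.

\subsection{On-target set of factorized outcomes}

For $\theta=(\gamma,\zeta)\in\R^K\times\R$, write
$\phi_\theta(z)=\gamma^\top z-\zeta$. The ITE on $\phi_\theta(Z)$ is
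$\tau_\theta(x)=(B\gamma)^\top x$. Given a convex GEO loss $\ell_O$, define
\[
\cL(\theta)=\EE\,\ell_O\big(O,\phi_\theta(Z)\big),\qquad
d=\cL-\min\cL,\qquad
\Phi(\delta)=\{\theta:d(\theta)\le\delta\}.
\]
The minimum of $\cL$ is attained: its minimizer is the GEO representation, whose
existence is part of the definition of DRIFT. The set of weights $\Gamma(\delta)$
in \citet{lu2026} is the projection of $\Phi(\delta)$ onto $\gamma$.

\subsection{Maximin framework}

The reward of a predictor $\tau$ is
$R_\theta(\tau)=\EE[\tau_\theta(X)^2-\{\tau_\theta(X)-\tau(X)\}^2]$. The target
$\tau^*$ maximizes $\min_{\theta\in\Phi(\delta)}R_\theta(\tau)$ over a class
$\mathcal F$ of square-integrable functions. For completeness we include the
nearest-point characterization of \citet{mb2015} in this setting.

\begin{Theorem}[Identification]\label{thm:id}
Suppose that $\Phi(\delta)$ is compact and that $\mathcal F$ contains
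$\tau_\theta$ for each $\theta\in\Phi(\delta)$. Then $\tau^*$ is almost surely
unique and equals $x\mapsto\beta_\delta^{*\top}x$, where
$\beta^*_\delta=B\gamma^*$ and $\theta^*=(\gamma^*,\zeta^*)$ is any solution of
\begin{equation}\label{eq:pop}
\text{minimize }\ q(\theta):=\gamma^\top\Xi\gamma
\quad\text{subject to }\ d(\theta)\le\delta .
\end{equation}
\end{Theorem}

From now on $\mathcal F$ is the linear class, as in \eqref{eq:source}.
Compactness holds under the assumptions of Section~\ref{sec:theory}; see Step~1
of Section~\ref{sec:pfmain}.

\section{Estimation Method}\label{sec:est}

\subsection{Generalized factor analysis}

We observe $(x_i,a_i,y_{i1},\dots,y_{iJ},o_i)$ for $N$ independent and
identically distributed subjects, whose latent factors are $z_i$. Let
$(\wh z_i,\wh\alpha_j,\wh\zeta_j)$ be any minimizer of
\begin{equation}\label{eq:jml}
\sum_{i,j}\ell_j(y_{ij},\wh\alpha_j^\top\wh z_i-\wh\zeta_j)
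\quad\text{subject to}\quad
1+\|\wh z_i\|^2\le C^2,\quad \wh\zeta_j^2+\|\wh\alpha_j\|^2\le C^2 ,
\end{equation}
and collect the item parameters in $\wh W$ and $\wh{\boldsymbol\zeta}$. Least
squares of $\wh z_i$ on $x_i$ within arm $a$ gives $\wh\Lambda^{(a)}$. Set
$\wh B=(\wh\Lambda^{(1)}-\wh\Lambda^{(0)})^\top$. The factors are identified
only up to a shift, so the regression includes an intercept: one coordinate of
$X$ equals $1$, as in the simulations of \citet{lu2026}.
Remark~\ref{rem:int} treats regression without an intercept.

\subsection{Maximin estimation}

Let $\wh\Sigma=N^{-1}\sum_ix_ix_i^\top$ and
$\wh\cL(\theta)=N^{-1}\sum_i\ell_O(o_i,\phi_\theta(\wh z_i))$. The DRIFT
estimator is $\wh\beta_\delta=\wh B\wh\gamma$, where $(\wh\gamma,\wh\zeta)$ is any
solution of
\begin{equation}\label{eq:emp}
\text{minimize }\ \wh q(\theta):=\gamma^\top\wh B^\top\wh\Sigma\wh B\gamma
\quad\text{subject to }\ \wh\cL(\theta)-\min\wh\cL\le\delta .
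\end{equation}

\section{Theoretical Properties}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for
the Frobenius norm. Limits are taken as $N,J\to\infty$, with $K$, $p$ and the
law of $(X,A,Z^{(0)},Z^{(1)},O)$ fixed. Put $r=(1/N+1/J)^{1/2}$, so that
$\sqrt r\le\wt E\to0$.

\subsection{Regularity Conditions}

\begin{Assumption}\label{a1}
$1+\|Z\|^2\le C^2$ almost surely, and $\zeta_j^2+\|\alpha_j\|^2\le C^2$ for all
$j$.
\end{Assumption}

\begin{Assumption}\label{a2}
There are constants $b,L>0$ such that $\ell_j''(y,u)\ge1/b$ and
$|\ell_j'(y,u)|\le L$ for all $j$, all possible responses $y$ and all
$|u|\le C^2$.
\end{Assumption}

\begin{Assumption}\label{a3}
For each $t>0$ there are $c_t>0$ and a function $H_t$ with
$\EE H_t(O)^2<\infty$ such that $\ell_O''(o,u)\ge c_t$ and
$|\ell_O'(o,u)|\le H_t(o)$ whenever $|u|\le t$.
\end{Assumption}

\begin{Assumption}\label{a4}
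$\Sigma$ and $\operatorname{Cov}(Z)$ are finite and positive definite, and
$\lambda_{\min}(W^\top W)\ge J/\sigma$ for a constant $\sigma>0$.
\end{Assumption}

These conditions hold in the setting of \eqref{eq:source}.
Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} are contained in the assumptions
with the same numbers in \citet{lu2026}, whose fourth assumption bounds the
latent covariance from below. Assumption~\ref{a3} records properties of the
losses that they specify. It is automatic for the logistic loss, and for any
loss with continuous positive second derivative when $O$ takes finitely many
values. For the squared loss it amounts to $\EE O^2<\infty$, which follows from
their third assumption at $u=0$. Their fifth assumption,
$\lambda_{\min}(\Xi)>0$, is not used.

\subsection{Estimation Consistency}

Let $W^+=(W^\top W)^{-1}W^\top$, and define the aligned estimates by
\[
Q=W^+\wh W,\qquad \mu=W^+(\boldsymbol\zeta-\wh{\boldsymbol\zeta}),\qquad
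\wt z_i=Q\wh z_i+\mu,\qquad \wt B=\wh BQ^\top .
\]

\begin{Lemma}[Alignment]\label{lem:align}
Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4},
$\max_i\|\wt z_i-z_i\|\le2C^2\sqrt\sigma$ and
\[
\Big(\frac1N\sum_i\|\wt z_i-z_i\|^2\Big)^{1/2}+\|\wt B-B\|
+\|\wt B^\top\wh\Sigma\wt B-\Xi\|=\OP(r).
\]
\end{Lemma}

The second lemma is deterministic. Its bound does not depend on $\delta$.

\begin{Lemma}[Midpoint]\label{lem:mid}
Let $\Theta$ be a convex set and $q$ a positive semidefinite quadratic form.
Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:sc}
d\Big(\frac{\theta+\theta'}2\Big)\le\frac{d(\theta)+d(\theta')}2
-\kappa\,q(\theta-\theta')\qquad(\theta,\theta'\in\Theta).
\end{equation}
Let $\wt q,\wt d$ be any functions with $|\wt q-q|\le\eta$ and
$|\wt d-d|\le\eta$ on $\Theta$. If $\theta^*$ minimizes $q$ on
$\Theta\cap\{d\le\delta\}$ and $\wt\theta$ minimizes $\wt q$ on
$\Theta\cap\{\wt d\le\delta\}$, then
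\[
q(\wt\theta-\theta^*)\le\max\{4,2/\kappa\}\,\eta .
\]
\end{Lemma}

\begin{Theorem}[Convergence]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a4},
\begin{equation}\label{eq:rate}
\sup_{\delta\ge0}\|\wh\beta_\delta-\beta^*_\delta\|
=\OP\Big\{\Big(\frac{N+J}{NJ}\Big)^{1/4}\Big\}.
\end{equation}
Moreover, with probability tending to one,
\begin{equation}\label{eq:whp}
\|\wh\beta_\delta-\beta^*_\delta\|\le\sqrt{\wt E/\delta}
\qquad\text{for all }\delta>0 .
\end{equation}
In particular, \eqref{eq:source} holds with constant one.
\end{Theorem}

Because \eqref{eq:rate} is uniform, it also applies at a radius chosen from the
data, with the target evaluated at the same radius. This includes the rule
$\delta^\dagger$ recommended by \citet{lu2026}.

\section{Discussion}\label{sec:disc}

The midpoint argument bounds the error in the seminorm $\sqrt q$, which measures
the effect $B\gamma$ and not the weights $\gamma$. This is why linearly dependent
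factor-wise effects cause no trouble. We do not claim that the exponent $1/4$ in
\eqref{eq:rate} is optimal. Our result concerns the estimator in Algorithm~1 of
\citet{lu2026}, which takes an observed GEO as input, and it treats
\eqref{eq:jml} as solved exactly, as they do. Their variants for an unobserved
GEO and for observational data are not considered here.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Material}

Besides Hoeffding's inequality, we use two textbook facts.
\begin{itemize}
\item[(F1)] The unit sphere of $\R^n$ has a $1/4$-net with at most $9^n$ points.
For a matrix $S$, we have $\|S\|\le2\max u^\top Sv$, where $u$ and $v$ range over
$1/4$-nets of the two unit spheres \citep[Sections~4.2 and~4.4]{vershynin2018}.
\item[(F2)] Let $f_\theta$ be square-integrable functions indexed by a bounded
Euclidean set, with $|f_\theta-f_{\theta'}|\le H\|\theta-\theta'\|$ for a
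square-integrable $H$. Then the class is Donsker, so the means of $N$ i.i.d.\
observations of $f_\theta$ are within $\OP(N^{-1/2})$ of their expectations,
uniformly in $\theta$ \citep[Theorem~19.5 and Example~19.7]{vdv1998}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:id}}

Work in $L^2$ of the law of $X$, where $q(\theta)=\|\tau_\theta\|^2$ and
$R_\theta(\tau)=2\langle\tau_\theta,\tau\rangle-\|\tau\|^2$. The function
$\tau_{\theta^*}$ is the point of least norm in the compact convex set
$\{\tau_\theta:\theta\in\Phi(\delta)\}$. Hence
$\langle\tau_\theta,\tau_{\theta^*}\rangle\ge\|\tau_{\theta^*}\|^2$, that is,
$R_\theta(\tau_{\theta^*})\ge\|\tau_{\theta^*}\|^2$, for all
$\theta\in\Phi(\delta)$. Every other $\tau$ has the smaller reward
$R_{\theta^*}(\tau)=\|\tau_{\theta^*}\|^2-\|\tau-\tau_{\theta^*}\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:align}}

\emph{Factors.} Put $M_{ij}=\alpha_j^\top z_i-\zeta_j$, define $\wh M$ likewise,
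and set $\Delta=\wh M-M$ and $S_{ij}=\ell_j'(y_{ij},M_{ij})$. The entries of $M$
and $\wh M$ lie in $[-C^2,C^2]$, and $\operatorname{rank}\Delta\le2K+1$. The true
parameters are feasible in \eqref{eq:jml}, so Taylor's theorem gives
\[
\frac{\|\Delta\|_F^2}{2b}\le-\sum_{i,j}S_{ij}\Delta_{ij}
\le\sqrt{2K+1}\,\|S\|\,\|\Delta\|_F .
\]
Given the $z_i$, the $S_{ij}$ are independent, centered by \eqref{eq:score}, and
bounded by $L$. For unit vectors $u,v$, Hoeffding's inequality yields
$\PP(u^\top Sv>s)\le e^{-s^2/(2L^2)}$. By (F1),
\[
\PP\big(\|S\|>6L\sqrt{N+J}\big)\le9^{N+J}e^{-9(N+J)/2}\to0 .
\]
Thus $\|\Delta\|_F=\OP(\sqrt{N+J})$. If $\Delta_i\in\R^J$ denotes the $i$th row of
$\Delta$, then
\[
\wt z_i-z_i=W^+\Delta_i,\qquad\|W^+\|\le\sqrt{\sigma/J}.
\]
This gives $\|\wt z_i-z_i\|\le2C^2\sqrt\sigma$ and
$N^{-1}\sum_i\|\wt z_i-z_i\|^2\le\sigma\|\Delta\|_F^2/(NJ)=\OP(r^2)$.

\emph{Coefficients.} By randomization, $Z^{(a)}$ has the law of $Z$ given $A=a$,
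so $\|Z^{(a)}\|\le C$. Since $\Lambda^{(a)}X=\EE[Z^{(a)}\mid X]$, both
$\|\epsilon^{(a)}\|$ and $\|B^\top X\|$ are at most $2C$.

Let $T\in\R^{p\times N}$ map a response vector to the difference of its two
within-arm least squares coefficient vectors. By the law of large numbers, the
two Gram matrices are invertible with probability tending to one, and
\[
\|T\|_F^2=\sum_{a=0,1}\operatorname{tr}\Big(\sum_{i:a_i=a}x_ix_i^\top\Big)^{-1}
=\OP(1/N).
\]
Let $U$, $\wt U$ and $V$ have rows $z_i^\top$, $\wt z_i^\top$ and
$\epsilon_i^{(a_i)\top}$. The intercept gives $T\mathbf 1=0$, so $\wt B=T\wt U$.
Also $TU=B+TV$. Therefore
\[
\wt B-B=T(\wt U-U)+TV .
\]
The first term is $\OP(r)$ by the bound on the factors. Given the $(x_i,a_i)$,
the rows of $V$ are independent and centered, so $\|TV\|_F^2$ has conditional
mean at most $4C^2\|T\|_F^2$. Hence $\|\wt B-B\|=\OP(r)$.

Finally, $\|\wh\Sigma\|=\OP(1)$ gives
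$\wt B^\top\wh\Sigma\wt B=B^\top\wh\Sigma B+\OP(r)$. The matrix
$B^\top\wh\Sigma B$ is an average of bounded i.i.d.\ matrices with mean $\Xi$, so
it equals $\Xi+\OP(N^{-1/2})$. \qed

\begin{Remark}\label{rem:int}
Without an intercept, $\wt B=T\wt U-T\mathbf 1\mu^\top$, where
$\|\mu\|\le2C\sqrt\sigma$. Let $h=\Sigma^{-1}\EE X$. Regressing $1$ on $X$ in
either arm gives $h+\OP(N^{-1/2})$, provided that $X(1-X^\top h)$ has a finite
second moment. This holds, for example, if $X$ is centered or has four moments.
Then $T\mathbf 1=\OP(N^{-1/2})$, and Lemma~\ref{lem:align} and
Theorem~\ref{thm:main} remain valid.
\end{Remark}

\subsection{Proof of Lemma~\ref{lem:mid}}

Put $g=q(\wt\theta-\theta^*)$ and $m=(\wt\theta+\theta^*)/2$. We may assume
$\kappa g>2\eta$. Since $d(\theta^*)\le\delta$ and $d(\wt\theta)\le\delta+\eta$,
inequality \eqref{eq:sc} gives
\[
d(m)\le\delta+\eta/2-\kappa g\le\delta-\eta .
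\]
So $m$ is feasible for both problems. Optimality gives $q(\theta^*)\le q(m)$ and
$\wt q(\wt\theta)\le\wt q(m)$, and the latter implies
$q(\wt\theta)\le q(m)+2\eta$. By the parallelogram law,
\[
g/2=q(\theta^*)+q(\wt\theta)-2q(m)\le2\eta .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Subtracting $\ell_O(o,0)$ from $\ell_O(o,u)$ changes no excess loss, so we assume
$\ell_O(o,0)=0$. We pass to the true coordinates through the linear map
$\psi(\gamma,\zeta)=(Q^\top\gamma,\ \zeta-\gamma^\top\mu)$, and put
\[
\wt\cL(\theta):=\wh\cL(\psi(\theta))
=\frac1N\sum_i\ell_O\big(o_i,\phi_\theta(\wt z_i)\big),\qquad
\wt q(\theta):=\wh q(\psi(\theta))=\gamma^\top\wt B^\top\wh\Sigma\wt B\gamma .
\]
Both $\cL$ and $\wt\cL$ are finite, convex and zero at the origin.

\emph{Step 1: a fixed ball.} If $\|\theta\|,\|\theta'\|\le t/C$, then
Assumptions~\ref{a1} and~\ref{a3} give
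\[
\cL\Big(\frac{\theta+\theta'}2\Big)\le\frac{\cL(\theta)+\cL(\theta')}2
-\frac{c_t}8\,\EE\big[\phi_{\theta-\theta'}(Z)^2\big].
\]
The quadratic form $\theta\mapsto\EE[\phi_\theta(Z)^2]$ is positive definite by
Assumption~\ref{a4}, so it dominates a positive multiple of $q$. Thus
\eqref{eq:sc} holds on every ball, with $\kappa$ depending on the ball. Also
$\cL$ is strictly convex and has a minimizer, so it tends to infinity with
$\|\theta\|$. In particular each $\Phi(\delta)$ is compact. Fix
$\Theta=\{\|\theta\|\le\rho\}$ with $\rho$ so large that $\cL\ge1$ on the boundary
of $\Theta$.

\emph{Step 2: uniform approximation.} Let $t=\rho(C+2C^2\sqrt\sigma)$. For
$\theta\in\Theta$, both $\phi_\theta(z_i)$ and $\phi_\theta(\wt z_i)$ lie in
$[-t,t]$. Replacing $\wt z_i$ by $z_i$ therefore changes $\wt\cL(\theta)$ by at
most
\[
\frac\rho N\sum_iH_t(o_i)\|\wt z_i-z_i\|=\OP(r),
\]
by the Cauchy--Schwarz inequality and Lemma~\ref{lem:align}. The resulting
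i.i.d.\ average is within $\OP(N^{-1/2})$ of $\cL$ uniformly on $\Theta$, by (F2)
with $H=CH_t(O)$. With the last bound of Lemma~\ref{lem:align}, we obtain
\[
\eta:=2\sup_\Theta|\wt\cL-\cL|+\sup_\Theta|\wt q-q|=\OP(r).
\]
From now on we work on the event that $\eta<1$ and both within-arm Gram matrices
are invertible. Its probability tends to one, and it does not involve $\delta$.

\emph{Step 3: reduction to the ball.} Both $\cL$ and $\wt\cL$ are positive on the
boundary of $\Theta$ and vanish at $0$. By convexity,
\[
\{\cL\le0\}\cup\{\wt\cL\le0\}\subset\Theta .
\]
This inclusion has three consequences.
\begin{itemize}
\item[(i)] Both functions attain their global minima in $\Theta$. Hence
$\wt d:=\wt\cL-\min\wt\cL$ satisfies $|\wt d-d|\le\eta$ on $\Theta$.
\item[(ii)] The map $\psi$ is invertible, since otherwise $\wt\cL$ would vanish on
a line. So \eqref{eq:emp} is equivalent to minimizing $\wt q$ subject to
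$\wt d\le\delta$, and $\wh\beta_\delta=\wt B\wt\gamma$ for the corresponding
solution $\wt\theta=(\wt\gamma,\wt\zeta)$.
\item[(iii)] We may take $\wt\theta\in\Theta$. If $0$ is feasible, every solution
has $\wt q=0$, so $\wh\beta_\delta=0$ and we take $\wt\theta=0$. Otherwise the
feasible set is a nonempty closed subset of $\{\wt\cL\le0\}\subset\Theta$. In the
same way, we may take $\theta^*\in\Theta$ in \eqref{eq:pop}.
\end{itemize}

\emph{Step 4: conclusion.} By Lemma~\ref{lem:mid}, for every $\delta\ge0$,
\[
\|\wh\beta_\delta-\beta^*_\delta\|
\le\|(\wt B-B)\wt\gamma\|+\|B(\wt\gamma-\gamma^*)\|
\le\rho\|\wt B-B\|
+\Big(\frac{\max\{4,2/\kappa\}\,\eta}{\lambda_{\min}(\Sigma)}\Big)^{1/2}.
\]
The right side does not depend on $\delta$ and is $\OP(\sqrt r)$. This proves
\eqref{eq:rate}.

For \eqref{eq:whp}, let $\delta_0=d(0)+1$. If $\delta\ge\delta_0$, then $0$ is
feasible for both problems by (i), so $\wh\beta_\delta=\beta^*_\delta=0$. If
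$0<\delta<\delta_0$, the error is uniformly $\OP(\wt E)$ by \eqref{eq:rate}.
Since $\wt E\to0$, with probability tending to one it is at most
$(\wt E/\delta_0)^{1/2}\le(\wt E/\delta)^{1/2}$ for all such $\delta$. \qed

\end{document}
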